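\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}

\title{The Asymptotically Exact Convexity Threshold of Gaussian\\
Quadratic Probability Constraints with a Fixed Linear Term}
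\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probabilistic constraint $\prb[\xi^\top W\xi+w^\top\xi\le1]\ge p$, where $\xi$ is a nondegenerate centered Gaussian vector in $\RR^m$, the vector $w$ is fixed, and the decision is the positive semidefinite matrix $W$. The feasible set is known to be convex for $p\ge\Phi(\sqrt{m+3})$. We prove that, as $m\to\infty$, the smallest threshold valid for every $w$ is $\Phi\big((1+o(1))(c_*m)^{1/6}\big)$, where $c_*=0.4350\ldots$ is an explicit algebraic number. This follows from a sharp transition: as $t=\Phi^{-1}(p)\to\infty$, a nonempty feasible set is convex when $t^4d^2/m$ stays above an explicit function of $t/d$ by a fixed margin, and is nonconvex when it stays below by a fixed margin. Here $1/d$ is the standard deviation of $w^\top\xi$, and $t/d$ is assumed to converge. We also prove that above an absolute safety level, which is independent of $m$ and $w$ but is not computed, every slice of the feasible set on which $\E[\xi^\top W\xi]$ is constant is convex.
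\end{abstract}

\section{Introduction}

\subsection{Quadratic probability constraints and their threshold}

Let $\xi$ be a centered Gaussian vector in $\RR^m$ with positive definite covariance $\Sigma$, and let $w\in\RR^m$. Let $x\mapsto W(x)$ send a convex subset $\mathcal X$ of a real vector space to the positive semidefinite matrices, and be convex for the semidefinite order. Our subject is the set
\begin{equation}\label{eq:Mp}
M(p)=\big\{x\in\mathcal X:\ \prb[\xi^\top W(x)\xi+w^\top\xi\le1]\ge p\big\}.
\end{equation}
Any fixed positive right-hand side can be scaled to $1$.

The random inequality is convex in $x$ and convex in $\xi$, but it need not be jointly quasi-convex, so Pr\'ekopa's theorem \cite{Prekopa} does not apply. What one can hope for is \emph{eventual convexity} \cite{HS}, that is, convexity of $M(p)$ for all $p$ above a threshold. For a single linear inequality, the exact range of levels giving convexity is known and does not involve the dimension \cite{Kataoka,Henrion}. For nonlinear inequalities and elliptical laws, van Ackooij and Malick \cite{vAM} obtained thresholds from the spherical-radial decomposition. Laguel, van Ackooij, Malick and Matiussi Ramalho \cite{LAMR} extended that method, and \eqref{eq:Mp} is their main non-separable application. For Gaussian vectors they give the threshold $\Phi(\sqrt{m+3})$, where $\Phi$ is the standard normal distribution function \cite[Section~4.1]{LAMR}.

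This threshold only covers risks $1-p$ that are exponentially small in $m$. The authors of \cite{LAMR} point out this dependence, observe convexity numerically at much lower levels, and leave the gap as an open issue. We know of no better bound for \eqref{eq:Mp}, nor of any result showing that the dimension must appear. Lubin, Bienstock and Vielma \cite[Section~6.1]{LBV} give a nonconvex instance with $m=2$ and $w=0$, at the moderate level $0.545$. More recent work on convexity at high levels concerns other models, such as linear or separable constraints with skewed laws \cite{ZL1,ZL2} and log-normal portfolios \cite{GH}.

\subsection{Ideas, contributions, and outline}

Apart from $m$, two numbers matter:
\[
t=\Phi^{-1}(p)\qquad\text{and}\qquad d=(w^\top\Sigma w)^{-1/2}\in(0,\infty].
\]
The number $d$ is the Mahalanobis distance from the origin to the hyperplane $w^\top z=1$, and $M(p)$ is empty when $t>d$.

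Here is an informal description of the mechanism, for $\Sigma=I$. The method of \cite{vAM,LAMR} asks for concavity along every ray. We look instead at the second variation of the probability as a whole, which is an integral over the boundary of the safe ellipsoid. At high levels it has the right sign, unless the relevant part of this boundary is close to a hyperplane $\{u=0\}$. In that case, a perturbation $u\ell$ with $\ell$ linear hardly moves the boundary. Combined with a small rotation, it produces a term of the wrong sign, of order $t^{-2}$. To realize this perturbation by changing $W$ alone, one has to imitate a constant of order $td$ by a multiple of $|\xi|^2/m$. The fluctuations of this imitation produce a term of the right sign, of order $t^2d^2/m$. Convexity therefore depends on $t^4d^2/m$.

We prove that this mechanism is the only one at high levels, and we compute its exact strength. In the following list, ``convex'' means that $M(p)$ is convex for every map $W(\cdot)$ as above. ``Nonconvex'' means that it is not convex for some affine map on an interval.
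\begin{itemize}
\item \emph{A sharp transition} (Theorem~\ref{thm:main}). Let $t\to\infty$ with $t\le d$ and $t/d\to\iota$. There is an explicit number $\Lambda(\iota)$ such that the constraint is ultimately convex if $\liminf t^4d^2/m>\Lambda(\iota)$, and ultimately nonconvex if $\limsup t^4d^2/m<\Lambda(\iota)$.
\item \emph{The true dependence on the dimension} (Corollary~\ref{cor:worst}). As $m\to\infty$, the best threshold $p^*_m$ valid for all $w$ satisfies
\[
\Phi^{-1}(p^*_m)\sim(c_*m)^{1/6},\qquad c_*=\max_{\kappa\ge0}\frac{\kappa(2-3\kappa^2)}{1+\kappa}=0.4350\ldots
\]
So the admissible risk is $\exp(-(0.378\ldots+o(1))\,m^{1/3})$, instead of $\exp(-(\frac12+o(1))\,m)$. No dimension-free threshold exists.
\item \emph{A dimension-free range} (Corollary~\ref{cor:simple}). There is an absolute constant $t_0$ such that the constraint is convex whenever $t\ge t_0$ and $t^4d^2\ge m$. The guarantee of \cite{LAMR} concerns a nonempty set only if $d\ge\sqrt{m+3}$. For all such data, $\Phi(t_0)$ is already a threshold.
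\item \emph{Dimension-free convexity of slices} (Theorem~\ref{thm:slice}). Above an absolute level, for all $m$ and $w$, the feasible matrices with a prescribed value of $\tr(\Sigma W)$ form a convex set.
\end{itemize}

Several tools are classical. The derivative formulas go back at least to \cite{GLS}; see also \cite[Section~1]{GH}. Exponential tilting of Gaussian quadratic forms is used for simulation in \cite{GHS}, and parabolic approximation of a failure surface is standard in reliability theory \cite{Breitung}. Integration by parts on Gaussian level sets comes from Malliavin calculus \cite{AM}. The new steps are the description of all directions in which convexity can fail, uniformly in the dimension, and the solution of the resulting extremal problem.

Section~\ref{sec:tools} sets up the tools. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:examples} works out particular regimes.

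\subsection{Discussion on applicability}

Our results concern centered Gaussian vectors, with a linear term and a right-hand side that do not depend on the decision. They place no restriction on the decision space. They are asymptotic in the safety level: the absolute constants come from arguments by contradiction, and we do not evaluate them. They therefore do not certify convexity at a given numerical level such as $0.95$, and for small $m$ the explicit bound of \cite{LAMR} remains the one to use.

\section{Second variations, tilting, and Gaussian surface measures}\label{sec:tools}

Replacing $W$ by $\Sigma^{1/2}W\Sigma^{1/2}$ and $w$ by $\Sigma^{1/2}w$, we assume from now on that $\Sigma=I$, so that $d=1/|w|$. Put $\bar\Phi=1-\Phi$ and
\[
X=\xi^\top W\xi+w^\top\xi,\qquad T(W)=\prb[X>1],\qquad
\M(m,d,t)=\{W\succeq0:\ T(W)\le\bar\Phi(t)\}.
\]
Up to orthogonal conjugation, this set depends on $w$ only through $d$. The function $T$ is continuous and nondecreasing for the semidefinite order, and $T(0)=\bar\Phi(d)$. Hence, if $\M(m,d,t)$ is convex, so is $M(\Phi(t))$ for every convex map $W(\cdot)$. If it is not, then $M(\Phi(t))$ is not convex for some map $W(x)=(1-x)W_0+xW_1$ on $[0,1]$. It thus suffices to study $\M$.

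We write $\fro\cdot$ and $\op\cdot$ for the Frobenius and operator norms. The letters $c,C$ denote positive constants that do not depend on the dimension. When we consider sequences of data, in which $m$ may vary, we omit the index.

\subsection{From convexity to critical pairs}

Let $W\succ0$, let $V$ be symmetric, and put $Y=\xi^\top V\xi$. Since $\min X\le0$, the level sets of $X$ near the value $1$ are ellipsoids, and $T$ is smooth near $W$. Let $\psi_j$ be the density of the image of the measure $Y^j\,d\prb$ under $X$. Differentiating $\E f(X+hY)$ in $h$ for test functions $f$ gives
\begin{equation}\label{eq:deriv}
T'(W)[V]=\psi_1(1),\qquad T''(W)[V,V]=-\psi_2'(1).
\end{equation}

\begin{definition}[Critical pairs]
The pair $(W,V)$ is \emph{critical} if $W\succ0$, $V\ne0$, $T'(W)[V]=0$ and $T''(W)[V,V]\le0$.
\end{definition}

\begin{lemma}\label{lem:local}
\textup{(a)} If $W_0,W_1\in\M(m,d,t)$ and the segment $[W_0,W_1]$ leaves $\M(m,d,t)$, then there is a critical pair $(W,W_1-W_0)$ with $\bar\Phi(t)<T(W)\le3\bar\Phi(t)$.

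\textup{(b)} If $(W,V)$ is critical, $T''(W)[V,V]<0$ and $T(W)=\bar\Phi(t)$, then $\M(m,d,t)$ is not convex.
\end{lemma}

\begin{proof}
(a) For small $\delta>0$, both values $T(W_i+\delta I)$ are smaller than $\frac32\bar\Phi(t)$ and than $\max_{[W_0,W_1]}T$. The maximum of $T$ on the shifted segment is then attained at an interior point $W$, and it exceeds $\bar\Phi(t)$. Since $X$ is affine in $W$, a union bound gives $T(W)\le T(W_0+\delta I)+T(W_1+\delta I)$.

(b) For small $h>0$ we have $W\pm hV\succ0$ and $T(W\pm hV)<\bar\Phi(t)$. For small $\delta>0$, the matrices $W\pm hV+\delta I$ are then feasible, whereas their midpoint is not.
\end{proof}

\subsection{Gaussian polynomials on ellipsoids}

Let $\eta$ be a standard Gaussian vector. For a polynomial $R$, put $\|R\|=(\E R(\eta)^2)^{1/2}$ and $\mathcal LR=\Delta R-\eta\cdot\nabla R$. We use three facts on polynomials of bounded degree. Their constants depend on the degree and on the displayed parameters only.
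\begin{itemize}
\item[(G1)] The norms $(\E|R|^j)^{1/j}$, $1\le j<\infty$, are equivalent \cite[Chapter~5]{Janson}. So $\|R_1R_2\|\le C\|R_1\|\|R_2\|$. Also $\|\mathcal LR\|\le C\|R\|$, and the identity $2\nabla R_1\cdot\nabla R_2=\mathcal L(R_1R_2)-R_1\mathcal LR_2-R_2\mathcal LR_1$ gives $\|\nabla R_1\cdot\nabla R_2\|\le C\|R_1\|\|R_2\|$.
\item[(G2)] If $\E R\ge0$, then $\prb[R\ge c\|R\|]\ge c$. This is the Paley--Zygmund inequality for $R_+$, because $\E R_+\ge\frac12\E|R|\ge c\|R\|$.
\item[(G3)] If $R\ne0$ has degree at most $j$, then $\prb[|R|\le\eps\|R\|]\le C\eps^{1/j}$ \cite{CW}. Hence $\E[R^2\mathbf 1_\Omega]\ge c(\delta)\|R\|^2$ for every event $\Omega$ of probability at least $\delta$.
\end{itemize}

Fix $\eps_0=1/30$. Let $F$ be a quadratic polynomial with positive definite Hessian, such that $\Var F=1$ and $0\le\E F\le\eps_0$. In suitable orthonormal coordinates,
\begin{equation}\label{eq:diag}
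F=\E F+\sum_iF_i,\qquad F_i=\lambda_i(\eta_i^2-1)+\nu_i\eta_i,\qquad\sum_i(2\lambda_i^2+\nu_i^2)=1 .
\end{equation}
Since $0<4\lambda_i<3$, completing the square gives
\begin{equation}\label{eq:square}
F_i\le\frac{(2\lambda_i\eta_i+\nu_i)^2}{4\lambda_i}-\frac{\Var F_i}{3}.
\end{equation}
In particular $\min F<-\eps_0$, so $\{F=v\}$ is an ellipsoid for $|v|\le\eps_0$. Let $\sigma_v$ be the area measure of this ellipsoid, weighted by the Gaussian density and by $\sqrt{2\pi}/|\nabla F|$. Its mass is $\sqrt{2\pi}$ times the density of $F$ at $v$. Put
\[
\Gamma=|\nabla F|^2,\qquad\partial\Psi=\frac{\nabla\Psi\cdot\nabla F}{\Gamma},\qquad
H=\frac{\mathcal LF}{\Gamma}-\frac{\nabla\Gamma\cdot\nabla F}{\Gamma^2}.
\]
For $\Psi$ smooth near these ellipsoids, the divergence theorem and the coarea formula give
\begin{equation}\label{eq:ibp}
\frac{d}{dv}\int\Psi\,d\sigma_v=\int(\partial\Psi+H\Psi)\,d\sigma_v .
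\end{equation}
We write $\sigma=\sigma_0$, and we denote the norm and scalar product of $L^2(\sigma)$ by $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle_\sigma$.

\begin{lemma}[Dimension-free surface estimates]\label{lem:surface}
For integers $i\ge0$, $j\ge1$, polynomials $R$ and $|v|\le\eps_0$, we have $\|R\,\Gamma^{-i}\|_{L^j(\sigma_v)}\le C\|R\|$, where $C$ depends only on $i$, $j$ and the degree of $R$.
\end{lemma}

\begin{proof}
We first show that, for every $N$ and all $x$ below an absolute constant,
\begin{equation}\label{eq:smallball}
\prb[\Gamma\le x,\ F\ge-\eps_0]\le C_Nx^N .
\end{equation}
Let $\mathcal J=\{i:\lambda_i\le\sqrt x\}$ and $v_0=\sum_{i\in\mathcal J}\Var F_i$. Suppose that $v_0\le x^{1/4}$. On the event in \eqref{eq:smallball}, inequality \eqref{eq:square} gives $\sum_{i\notin\mathcal J}F_i\le\sqrt x/4-(1-v_0)/3$, and so $\sum_{i\in\mathcal J}F_i\ge1/5$. By (G1) and Markov's inequality, this has probability at most $C_Nv_0^{4N}\le C_Nx^N$. Suppose next that $v_0>x^{1/4}$. The polynomial $\sum_{i\in\mathcal J}(2\lambda_i\eta_i+\nu_i)^2\le\Gamma$ has mean at least $v_0\ge2x$ and variance at most $16xv_0$. The probability is then at most $C_N(x/v_0)^{2N}\le C_Nx^N$.

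By \eqref{eq:smallball}, all negative moments of $\Gamma$ on $\{|F|\le\eps_0\}$ are bounded. For $\Psi=R\,\Gamma^{-i}$ we have $\partial\Psi+H\Psi=\tilde R\,\Gamma^{-i-2}$, where $\tilde R$ is a polynomial of bounded degree with $\|\tilde R\|\le C\|R\|$. By the coarea formula, \eqref{eq:ibp} and the Cauchy--Schwarz inequality, the function $f(v)=\int\Psi\,d\sigma_v$ satisfies $\int_{-\eps_0}^{\eps_0}(|f|+|f'|)\le C\|R\|$. Hence $\sup|f|\le C\|R\|$. We conclude by applying this bound to $1$ and to even powers of $\Psi$.
\end{proof}

\subsection{Exponential tilting}

Let $W\succ0$ and $0<\theta<1/(2\op W)$. Put
\[
S=(I-2\theta W)^{-1}=I+K,\qquad\mu=\theta S^{1/2}w,\qquad\zeta=S^{-1/2}\xi,\qquad\eta=\zeta-\mu .
\]
Then $K\succ0$. Under the law $\prb_\theta$ with density proportional to $e^{\theta X}$ with respect to $\prb$, the vector $\eta$ is standard Gaussian. From now on, polynomials are functions of $\eta$, and their norms and moments refer to $\prb_\theta$. Define $b,r\ge0$ and a unit vector $n$ by
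\[
S\mu=bn,\qquad r^2=\mu^\top S\mu,\qquad\text{and put}\quad\alpha=n^\top Kn .
\]
If $w=0$, let $n$ be any fixed unit vector. Note that $|\mu|\le r\le b$ and $b^2\le r^2(1+\op K)$. The variable $Z=\theta(X-1)$ satisfies
\begin{gather}
Z=\tfrac12\zeta^\top K\zeta+\mu\cdot\zeta-\theta=\E_\theta Z+b\,n\cdot\eta+\tfrac12(\eta^\top K\eta-\tr K),\label{eq:Z}\\
\E_\theta Z=\tfrac12(r^2+|\mu|^2+\tr K)-\theta,\qquad\tau^2:=\Var Z=b^2+\tfrac12\fro K^2 .\label{eq:moments}
\end{gather}
Since $\E e^{\theta X}=(\det S)^{1/2}e^{|\mu|^2/2}$, we have
\begin{equation}\label{eq:T}
T(W)=\exp\!\Big(\E_\theta Z-\tfrac12\big(r^2+\tr K-\log\det S\big)\Big)\,\E_\theta\big[e^{-Z}\mathbf 1_{Z>0}\big].
\end{equation}
We call $\theta$ \emph{balanced} if $\E_\theta Z=\min(\alpha/2,\eps_0\tau)$. In that case the previous subsection applies to $F=Z/\tau$, and we put
\[
\En(P)=\tau\|P\|_\sigma^2-\langle P,\,2\partial P+HP\rangle_\sigma .
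\]

\begin{lemma}\label{lem:tilt}
\textup{(a)} If $T(W)$ is below an absolute constant, then a balanced $\theta$ exists. For every balanced $\theta$, we have $T(W)\ge c\exp(-\tau^2/2-C\tau)$.

\textup{(b)} Let $\theta$ be balanced and $Y=\xi^\top V\xi$. Then $T'(W)[V]=0$ if and only if $\int Y\,d\sigma=0$. In that case $T''(W)[V,V]$ has the sign of $\En(Y-\gamma Z)$, for every $\gamma\in\RR$.
\end{lemma}

\begin{proof}
(a) By (G2), $\prb[X>\E X]\ge c$. So $\E X<1$ when $T(W)$ is small, and then $\E_\theta Z<0$ for small $\theta$. Moreover $\tau\le b+\tr K\le\frac12(r^2+1+3\tr K)$. As $\theta\to1/(2\op W)$ we have $\tr K\to\infty$, so $\E_\theta Z-\eps_0\tau\to\infty$ by \eqref{eq:moments}. A balanced $\theta$ exists by continuity. The lower bound follows from \eqref{eq:T}, since $\E_\theta Z\ge0$, $r^2+\tr K-\log\det S\le\tau^2$, and $\prb_\theta[0<F\le C]\ge c$ by (G2) and Chebyshev's inequality.

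(b) The value $\psi_j(1+\tau v/\theta)$ is a positive constant times $e^{-\tau v}\int Y^j\,d\sigma_v$. So \eqref{eq:deriv} and \eqref{eq:ibp} give the claim for $\gamma=0$. On the ellipsoid $\{F=0\}$ we have $Z=0$ and $\partial Z=\tau$. Thus $\En(Y-\gamma Z)-\En(Y)=2\gamma\tau\int Y\,d\sigma=0$.
\end{proof}

Write $\eta=un+y$ and $\mu=\mu_nn+\mu_\perp$, with $y,\mu_\perp\in n^\perp$. Then $\mu_n=r^2/b$. Let $k$ be the projection of $Kn$ on $n^\perp$, and let $B$ be the compression of $K$ to $n^\perp$. When $\E_\theta Z=\alpha/2$, equations \eqref{eq:Z} and \eqref{eq:moments} become
\begin{gather}
Z=bu+\tfrac12\alpha u^2+u\,k\cdot y+Q(y),\qquad Q(y)=\tfrac12(y^\top By-\tr B),\label{eq:normal}\\
J:=r^2+\tr B=2\theta-|\mu|^2 .\label{eq:J}
\end{gather}
If $b>0$, every quadratic polynomial can be written uniquely as $\gamma Z+P$, where $P$ has no monomial $u$. We call such a polynomial \emph{reduced}, and we write it as
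\begin{equation}\label{eq:reduced}
P=P_0(y)+u\,\ell(y)+\beta u^2,\qquad\ell(y)=l\cdot y,\qquad P_0(y)=a_0+a_1\cdot y+y^\top Ay-\tr A .
\end{equation}
Here $l,a_1\in n^\perp$, and $A$ is a symmetric operator on $n^\perp$, extended by $An=0$.

\begin{lemma}[Algebraic constraints]\label{lem:algebra}
Assume that $w\ne0$ and $\E_\theta Z=\alpha/2$.

\textup{(a)} For $P$ reduced, $\gamma Z+P$ is of the form $\xi^\top V\xi$ if and only if
\begin{equation}\label{eq:hom}
\mu_nl=\gamma\mu_\perp+a_1-2A\mu_\perp,\qquad
2\beta\mu_n=\gamma\mu_n-l\cdot\mu_\perp,\qquad
\gamma J=2a_0-a_1\cdot\mu_\perp-2\tr A .
\end{equation}

\textup{(b)} Define $\varrho=|S^{-1/2}\mu|/r$, $\chi=|\mu|^2/(r^2\varrho)$ and $L=|\mu_\perp|^2/r^2$. Then $\varrho,\chi\in(0,1]$ and
\begin{equation}\label{eq:J2}
\varrho\ge r^2/b^2,\qquad J=dr\varrho\,(2-\chi r/d)\ge\max(r^2,\,dr\varrho).
\end{equation}
Moreover, there is $\kappa\in[0,\op B]$ such that $|B\mu_\perp|\ge\kappa|\mu_\perp|$ and
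\begin{equation}\label{eq:L}
L=(1+\kappa)\varrho^2(1-\chi^2)\le\min\big(\varrho\chi,\ \kappa(1-\varrho\chi)\big).
\end{equation}
\end{lemma}

\begin{proof}
(a) The polynomial $Y=\gamma Z+P$ has the required form exactly when $Y$ and $\nabla Y$ vanish at $\eta=-\mu$. Since $\nabla Z(-\mu)=\mu$, the first two equations say that $\nabla Y(-\mu)=0$. In that case $Y(-\mu)=Y(0)-\frac12\mu\cdot\nabla Y(0)$. Here $Y(0)=a_0-\tr A-\frac\gamma2\tr B$ and $\nabla Y(0)=\gamma bn+a_1$, which gives the third equation.

(b) We have $\varrho\le1$ because $S\succeq I$, and $\chi\le1$ by the Cauchy--Schwarz inequality. Also $\varrho\ge\varrho\chi\ge\mu_n^2/r^2=r^2/b^2$. From $\theta w=S^{-1/2}\mu$ we get $\theta=dr\varrho$. The rest of \eqref{eq:J2} follows from \eqref{eq:J} and $|\mu|^2\le r^2\le J$.

Put $s^2=\varrho^2(1-\chi^2)$ and $z=S^{-1}\mu-\varrho\chi\mu$. Then $z\cdot S\mu=0$, so $z\in n^\perp$. Projecting $Sz=\mu-\varrho\chi bn$ on $n^\perp$ gives $(I+B)z=\mu_\perp$, and
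\[
z\cdot\mu_\perp=z^\top Sz=r^2s^2,\qquad z^\top K\mu=z\cdot(bn-\mu)=-r^2s^2 .
\]
If $\mu_\perp=0$, then $s=0$ and we take $\kappa=0$. Otherwise put $e=\mu_\perp/|\mu_\perp|$ and define $\kappa$ by $1/(1+\kappa)=e^\top(I+B)^{-1}e=s^2/L$. Jensen's inequality gives $0\le\kappa\le e^\top Be\le|Be|$. The bound $L\le\varrho\chi$ is just $|\mu_\perp|\le|\mu|$. Finally $|z|^2\ge(z\cdot e)^2=r^2s^2/(1+\kappa)$, so
\[
r^4s^4=(z^\top K\mu)^2\le(z^\top Kz)(\mu^\top K\mu)\le\frac{\kappa\,r^2s^2}{1+\kappa}\;r^2(1-\varrho\chi).
\]
This is the second bound in \eqref{eq:L}.
\end{proof}

\subsection{Study of almost flat ellipsoids}

\begin{definition}[Regular and flat sequences]
A sequence of data with balanced $\theta$ and $b\to\infty$ is \emph{regular} if $\op K=o(b)$ and $\fro K=O(b)$. It is \emph{flat} if $\fro K=o(b)$.
\end{definition}

Along a regular sequence $\alpha=o(\tau)$, so ultimately $\E_\theta Z=\alpha/2$ and \eqref{eq:normal} holds. Put $q=Q/b$ and $\delta=\op K/b$. Then $\|q\|=\fro B/(\sqrt2\,b)=O(1)$, and the set
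\[
\Omega=\{y:\ |k\cdot y|\le\sqrt\delta\,b,\ |q(y)|\le1/\sqrt\delta\}
\]
has probability $1-O(\delta)$. For $y\in\Omega$ and $h=1+k\cdot y/b$, the equation $Z=0$ has the root
\begin{equation}\label{eq:root}
u(y)=\frac{-2q}{h+\sqrt{h^2-2\alpha q/b}}=-(1+o(1))\,q(y).
\end{equation}
At this root, the derivative of $Z$ in $u$ is $(1+o(1))b$. Both error terms are uniform on $\Omega$. We call the graph of $u(\cdot)$ over $\Omega$ the \emph{main sheet}. On it, $\sigma$ has density
\begin{equation}\label{eq:dens}
(1+o(1))\,(\tau/b)\,e^{-u(y)^2/2}
\end{equation}
with respect to the standard Gaussian law of $y$.

We also need two Hermite expansions, both obtained by diagonalizing $B$. The polynomial $Q^2$ is even, and its component of degree four has norm at least $\|Q\|^2$. The polynomial $Q\ell$ is odd. Its component of degree one is $Bl\cdot y$, and its component of degree three has squared norm $\|Q\|^2|l|^2+|Bl|^2$. In particular, for $\Xi=bP_0-Q\ell$,
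\begin{equation}\label{eq:chaos}
\|\Xi-\ell\|^2=b^2a_0^2+|ba_1-Bl-l|^2+2b^2\fro A^2+\tfrac12\fro B^2|l|^2+|Bl|^2 .
\end{equation}

\begin{lemma}[Coercivity on the ellipsoid]\label{lem:coercive}
Along a regular sequence, reduced polynomials satisfy
\[
\mathcal N:=\|P_0\|+\|q\|\,|l|+\|q\|^2|\beta|=O(\|P\|_\sigma).
\]
\end{lemma}

\begin{proof}
Let $\hat P=P_0-q\ell+\beta q^2$. Its Hermite components of degrees four and three give $\|q\|^2|\beta|\le\|\hat P\|$ and $\|q\||l|\le\|\hat P\|$. Hence $\mathcal N\le C\|\hat P\|$ by (G1). On the main sheet, \eqref{eq:root} gives $|P-\hat P|\le o(1)(|q\ell|+|\beta|q^2)$, and the right side has Gaussian $L^2$ norm $o(\mathcal N)$. For a large constant $C_0$, the set $\Omega\cap\{|q|\le C_0\}$ has probability at least $1/2$, and the density \eqref{eq:dens} is bounded below on it. By (G3), $\|P\|_\sigma\ge c\|\hat P\|-o(\mathcal N)$.
\end{proof}

\begin{lemma}[Flat sequences]\label{lem:flat}
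Along a flat sequence, $\tau\sim b$, $b=o(r^2)$ and $\|F-u\|=O(\fro K/b)$. Moreover:
\begin{itemize}
\item[\textup{(a)}] The complement of the main sheet has $\sigma$-measure $o(1)$. For polynomials $R(y)$ of bounded degree, the $\sigma$-integral of $R$, over the main sheet or over the whole ellipsoid, is $\E_\theta R+o(\|R\|)$.
\item[\textup{(b)}] Let $T(W)=\bar\Phi(t)$. Then $t=O(r)$ if $\fro B\le r$, and $t=r+o(1)$ if $\fro B=O(1)$.
\item[\textup{(c)}] Let $P$ be reduced, with $\|P\|_\sigma=O(1/b)$, $|l|=O(1)$ and $\beta=O(b/r)$. Then $\|2\partial P+HP-2\ell\|_\sigma\to0$ and
\[
b\,\En(P)=\|bP-\ell\|_\sigma^2-|l|^2+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first assertions follow from \eqref{eq:Z}, \eqref{eq:moments} and $b^2\le r^2(1+\op K)$.

(a) The law of $F$ converges to the standard normal law. By \eqref{eq:ibp} and Lemma~\ref{lem:surface}, the masses of the measures $\sigma_v$ are uniformly Lipschitz in $v\in[-\eps_0,\eps_0]$. They therefore converge uniformly to $e^{-v^2/2}$. The density \eqref{eq:dens} is bounded, and it tends to $1$ in probability because $\|q\|\to0$. This proves the claim about integrals over the main sheet. Taking $R=1$ shows that the complement has measure $o(1)$. Its contribution is $o(\|R\|)$ by Lemma~\ref{lem:surface}.

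(b) The uniform convergence just proved gives $\E_\theta[e^{-\tau F}\mathbf 1_{F>0}]\sim1/(\tau\sqrt{2\pi})$. By the Schur complement formula, $1\le\det S/\det(I+B)\le1+\alpha$. Since $\alpha$ and $\tau$ are $o(r^2)$, equation \eqref{eq:T} gives
\[
-2\log T(W)=r^2+\tr B-\log\det(I+B)+O(\log r).
\]
It remains to use $0\le\tr B-\log\det(I+B)\le\frac12\fro B^2$ and $-2\log\bar\Phi(t)=t^2+2\log t+O(1)$.

(c) Note that $\beta=o(\sqrt b)$. Lemma~\ref{lem:coercive} gives $\|P_0\|=O(1/b)$ and $\|\beta q\|^2=O(|\beta|/b)\to0$. In particular $\|P\|=o(\sqrt b)$, so Lemma~\ref{lem:surface} yields
\[
\|HP\|_\sigma^2\le\|P\|_\sigma\|H^2P\|_\sigma=O(\|P\|/b)\to0 .
\]
Next,
\[
\Gamma\,\big(\partial(P_0+u\ell)-\ell\big)=\nabla(P_0+u\ell)\cdot\nabla(F-u)-\ell\,\nabla(F+u)\cdot\nabla(F-u).
\]
The norm of this polynomial tends to zero, so $\|\partial(P_0+u\ell)-\ell\|_\sigma\to0$ by Lemma~\ref{lem:surface}.

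It remains to bound $|\partial(\beta u^2)|\le2|\beta u|\,\Gamma^{-1/2}$. From \eqref{eq:reduced} we have $(\beta u)^2\le|\beta|(|P|+|P_0|)+|\beta u||\ell|$, and hence
\[
|\beta u|\le\big(|\beta|(|P|+|P_0|)\big)^{1/2}+|\ell| .
\]
So $\beta u$ is bounded in $L^4(\sigma)$. On the main sheet $|\beta u|\le2|\beta q|$, so $\beta u\to0$ in $\sigma$-measure by (a). Therefore $\beta u\to0$ in $L^3(\sigma)$. H\"older's inequality and Lemma~\ref{lem:surface} give $\|\partial(\beta u^2)\|_\sigma\to0$, which completes the proof of the first claim.

It follows that $b\,\En(P)=\|bP\|_\sigma^2-2\langle bP,\ell\rangle_\sigma+o(1)$. By (a), $\|\ell\|_\sigma^2=|l|^2+o(1)$.
\end{proof}

\section{Dimension, safety level, and convexity of the constraint}\label{sec:main}

We first show that, at high levels, critical pairs occur only along flat sequences. Both theorems rest on this fact.

\subsection{Structure of critical pairs}

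\begin{proposition}[Critical pairs are flat]\label{prop:structure}
Consider a sequence of critical pairs $(W,V)$, with arbitrary $m$ and $w$, such that $T(W)\to0$. Choose balanced parameters $\theta$. Then the sequence is flat.

Write $\xi^\top V\xi=\gamma Z+P$ with $P$ reduced, scale $V$ so that $\|P\|_\sigma=1/b$, and put $\omega=\gamma b/r$. Then
\begin{gather}
|a_0|+|a_1|+\fro A=O(1/b),\qquad\fro B\,|l|=O(1),\qquad\fro B^2|\beta|=O(b),\label{eq:apriori}\\
l=\omega\,\frac{\mu_\perp}{r}+O(1/r),\qquad|\beta|\le|\omega|\frac rb+|l|\frac br,\qquad\omega rJ=-2b\tr A+O(r).\label{eq:hom2}
\end{gather}
If moreover $|l|=O(1)$ and $\beta=O(b/r)$, then
\begin{equation}\label{eq:key}
\|bP-\ell\|_\sigma^2\le|l|^2+o(1)\qquad\text{and}\qquad\liminf|l|\ge1/2 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tilt}(a), $\tau\to\infty$. The polynomial $Y=\xi^\top V\xi\ne0$ vanishes at $\xi=0$, and $Z$ does not. So $Y$ is not a multiple of $Z$, and hence $\|Y\|_\sigma>0$. For every $\gamma$, the polynomial $R=Y-\gamma Z$ satisfies $\En(R)\le0$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:surface} then give
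\begin{equation}\label{eq:star}
0<\|R\|_\sigma\le C\|R\|/\tau=o(\|R\|).
\end{equation}
In each of the first three steps, we suppose that the claim fails along a subsequence and choose $\gamma$ so as to contradict \eqref{eq:star}.

\smallskip\noindent\emph{Step 1: $\op K=o(\tau)$.} Suppose that the largest coefficient $\lambda_1=\op K/(2\tau)$ in \eqref{eq:diag} stays away from zero. Write
\[
F=\lambda_1(\eta_1+h_1)^2-D(\eta_2,\dots,\eta_m),\qquad h_1=\nu_1/(2\lambda_1).
\]
Both $h_1$ and $\|D\|$ are bounded. Since $\E_\theta F\le\alpha/(2\tau)\le\lambda_1$, we have $\E_\theta D\ge0$. Also $\E_\theta D\ge\frac13\Var F_1-\eps_0$ by \eqref{eq:square}, and $\Var D=1-\Var F_1$. Thus $\|D\|\ge1/10$. By (G2) and Chebyshev's inequality, an event of the form $\{c\le D\le C\}$ has probability bounded below.

Choose $\gamma$ so that $R=R_0+(\eta_1+h_1)R_1$, where $R_0$ and $R_1$ do not depend on $\eta_1$. Over the event above, the ellipsoid consists of the two graphs $\eta_1+h_1=\pm\sqrt{D/\lambda_1}$. On both, the density of $\sigma$ with respect to the law of $(\eta_2,\dots,\eta_m)$ is bounded below. The two values of $R^2$ add up to $2R_0^2+2DR_1^2/\lambda_1$. By (G3), $\|R\|_\sigma^2\ge c(\|R_0\|^2+\|R_1\|^2)\ge c\|R\|^2$, a contradiction.

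\smallskip\noindent\emph{Step 2: $\tau=O(b)$.} Suppose that $b=o(\tau)$. If $U$ is a quadratic polynomial with gradient $z+G\eta$, then
\[
\tau\,\nabla U\cdot\nabla F=b\,z\cdot n+(Kz+bGn)\cdot\eta+\eta^\top GK\eta .
\]
By Step 1, $\nabla U\cdot\nabla F$ has standard deviation $o(\|U\|)$. Taking $U=F$, and noting that $\E_\theta\Gamma=(b^2+\fro K^2)/\tau^2\to2$, we get $\|\Gamma-2\|\to0$. Moreover $\mathcal LF+2F=2\E_\theta F+bu/\tau$ tends to zero in norm. By (G1) and Lemma~\ref{lem:surface}, $H+F\to0$ in $L^2(\sigma_v)$, uniformly for $|v|\le\eps_0$.

Choose $\gamma$ so that $\E_\theta[\nabla R\cdot\nabla F]=0$, and scale so that $\|R\|=1$. Then $\partial R\to0$ in $L^2(\sigma_v)$, again uniformly. By \eqref{eq:ibp}, the function $f(v)=\int R^2\,d\sigma_v$ satisfies $f'(v)=-vf(v)+o(1)$. Since $f(0)\to0$ by \eqref{eq:star}, $f$ tends to zero uniformly on $[-\eps_0,\eps_0]$. Thus $\E_\theta[R^2\mathbf 1_{|F|\le\eps_0}]\to0$. But $\max_i\lambda_i\to0$, so $F$ is asymptotically standard normal by the central limit theorem. This contradicts (G3).

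\smallskip\noindent\emph{Step 3: $\fro K=o(b)$.} By Steps 1 and 2, the sequence is regular. Take for $R$ the reduced polynomial $P$. If $\|q\|$ stays away from zero, Lemma~\ref{lem:coercive} gives $\|P\|=O(\|P\|_\sigma)$, a contradiction. So $\fro B=o(b)$. Since $\fro K^2=\alpha^2+2|k|^2+\fro B^2$, the sequence is flat.

\smallskip\noindent\emph{Step 4: the estimates.} Lemma~\ref{lem:coercive} gives \eqref{eq:apriori}. Inserting \eqref{eq:apriori} in \eqref{eq:hom}, with $\mu_n=r^2/b$ and $|\mu_\perp|\le r$, gives \eqref{eq:hom2}. The first part of \eqref{eq:key} is Lemma~\ref{lem:flat}(c) together with $\En(P)\le0$. It implies $1=\|bP\|_\sigma\le2|l|+o(1)$, which is the second part.
\end{proof}

\subsection{Slices of constant trace}

\begin{theorem}[Dimension-free convexity of slices]\label{thm:slice}
There is an absolute constant $t_1$ such that, for all $m\ge1$, $d\in(0,\infty]$, $t\ge t_1$ and $s\ge0$, the set $\{W\in\M(m,d,t):\ \tr W=s\}$ is convex.
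\end{theorem}

\begin{proof}
Otherwise, Lemma~\ref{lem:local}(a) provides a sequence of critical pairs with $T(W)\to0$ and $\tr V=0$. We apply Proposition~\ref{prop:structure}. The Hessian of $\xi^\top V\xi=\gamma Z+P$ in the variable $\eta$ is
\[
2S^{1/2}VS^{1/2}=\gamma K+2A+nl^\top+ln^\top+2\beta nn^\top .
\]
Put $\Theta=I-S^{-1}=S^{-1}K$. Multiply by $S^{-1}$, take traces, and use $S^{-1}n=\mu/b$. This gives
\[
0=\gamma\tr\Theta+2\tr A-2\tr(\Theta A)+2(l\cdot\mu_\perp+\beta\mu_n)/b .
\]
Eliminating $\tr A$ and $\beta$ by \eqref{eq:hom}, we obtain
\[
\gamma\big(J-\tr\Theta-r^2/b^2\big)=2a_0-a_1\cdot\mu_\perp-2\tr(\Theta A)+l\cdot\mu_\perp/b .
\]
Since $K-\Theta=S^{-1}K^2\succeq\Theta^2$, we have $J-\tr\Theta\ge r^2+\fro\Theta^2-\alpha$. By \eqref{eq:hom2}, $|l\cdot\mu_\perp|/b\le|\gamma|+O(1/b)$. With \eqref{eq:apriori}, it follows that
\[
|\gamma|\big(r^2+\fro\Theta^2-\alpha-2\big)\le C\,(r+\fro\Theta)/b .
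\]
Now $\alpha=o(b)=o(r^2)$, so $\gamma=O(1/(br))$ and $\omega\to0$. By \eqref{eq:hom2}, $l\to0$ and $\beta=O(b/r)$. This contradicts \eqref{eq:key}.
\end{proof}

\begin{remark}[One scalar carries the nonconvexity]
For $p=\Phi(t)\ge\Phi(t_1)$ and any convex map $W(\cdot)$, the set $M(p)$ is the union over $s\ge0$ of the convex sets
\[
\{x\in\mathcal X:\ W(x)\preceq U\text{ for some }U\in\M(m,d,t)\text{ with }\tr U=s\}.
\]
Minimizing a convex function on $M(p)$ thus reduces, in every dimension, to a one-parameter family of convex problems. In the original coordinates the parameter is $\tr(\Sigma U)=\E[\xi^\top U\xi]$.
\end{remark}

\subsection{The sharp transition}

For $\iota\in[0,1]$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\iota)=\max\ \frac{(1-\chi^2)(1+\kappa)(2-3\kappa^2)}{(2-\iota\chi)^2},
\end{equation}
where the maximum is over the compact set of all $(\varrho,\chi,\kappa)\in[0,1]^3$ such that
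\begin{equation}\label{eq:feas}
\varrho(2-\iota\chi)\ge\iota,\qquad(1+\kappa)\varrho(1-\chi^2)\le\chi,\qquad(1+\kappa)\varrho^2(1-\chi^2)\le\kappa(1-\varrho\chi).
\end{equation}
The point $(1,1,0)$ is feasible, so $\Lambda\ge0$. For $\iota<1$ we have $\Lambda(\iota)>0$: take $\kappa=1/2$, $\varrho\in(\iota/(2-\iota),1)$, and $\chi<1$ close to $1$.

\begin{lemma}\label{lem:strict}
If $\Lambda(\iota)>0$, then $\Lambda(\iota)$ is the supremum of the objective over the points of $(0,1)^3$ at which the three inequalities \eqref{eq:feas} are strict.
\end{lemma}

\begin{proof}
A maximizer has $\chi<1$ and $\kappa<1$. If $\iota=0$, increase $\chi$ and $\kappa$ slightly and take $\varrho>0$ small. If $\iota>0$, then $\varrho>0$ and $\chi>0$. The last two inequalities say that $1/(1+\kappa)$ lies between $\varrho(1-\chi^2)/\chi$ and $1-\varrho^2(1-\chi^2)/(1-\varrho\chi)$. The second endpoint minus the first equals $(\chi-\varrho)/(\chi(1-\varrho\chi))$. Hence $\iota/(2-\iota\chi)\le\varrho\le\chi$. Since $\chi(2-\iota\chi)$ is strictly increasing on $[0,1]$, a slight increase of $\chi$ gives $\iota/(2-\iota\chi)<\chi$. We then move $\varrho$, and after it $\kappa$, slightly into the interiors of their intervals.
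\end{proof}

\begin{theorem}[Sharp transition to convexity]\label{thm:main}
Consider a sequence of triples $(m,d,t)$ with $t\le d\le\infty$, $t\to\infty$ and $t/d\to\iota\in[0,1]$.
\begin{itemize}
\item[\textup{(a)}] If $\liminf t^4d^2/m>\Lambda(\iota)$, then all but finitely many of the sets $\M(m,d,t)$ are convex.
\item[\textup{(b)}] If $\limsup t^4d^2/m<\Lambda(\iota)$, then all but finitely many of the sets $\M(m,d,t)$ are nonconvex.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Suppose that the sets are nonconvex along a subsequence. Lemma~\ref{lem:local}(a) gives critical pairs with $T(W)=\bar\Phi(t')$ and $t'\sim t$. Replacing $t$ by $t'$ changes neither of the limits in the statement, so we assume that $T(W)=\bar\Phi(t)$. We apply Proposition~\ref{prop:structure}. Since $b\to\infty$, we have $w\ne0$, and we may use the parameters $\varrho,\chi,\kappa,L$ of Lemma~\ref{lem:algebra}(b).

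We first check that $|l|=O(1)$ and $\beta=O(b/r)$. By assumption, $\sqrt m=O(t^2d)$. So $|b\tr A|\le b\sqrt m\,\fro A=O(t^2d)$. From \eqref{eq:hom2} and \eqref{eq:J2} we get $|\omega|=O(t^2/(r^2\varrho))+o(1)$. By Lemma~\ref{lem:flat}(b),
\begin{equation}\label{eq:omega}
\omega=O(1/\varrho)\qquad\text{along the indices where }\fro B\le r .
\end{equation}
Where $\fro B\ge1$, the vector $l$ is bounded by \eqref{eq:apriori}. Where $\fro B\le1$, we have $L\le2\varrho^2$, so $|l|=|\omega|\sqrt L+o(1)$ is bounded by \eqref{eq:omega}. Where $\fro B\ge r$, we have $\beta=O(b/r^2)$ by \eqref{eq:apriori}. Where $\fro B\le r$, the bounds \eqref{eq:hom2}, \eqref{eq:omega} and $\varrho\ge r^2/b^2$ give $\beta=O(b/r)$.

Thus \eqref{eq:key} holds. In particular $|l|$ stays away from zero, so $\fro B=O(1)$ and $t=r+o(1)$. The polynomial $\Xi=bP_0-Q\ell$ then has bounded norm. By \eqref{eq:root} and $\beta/b\to0$, the difference $bP-\Xi$ tends to zero in $L^2$ on the main sheet. We restrict the integral in \eqref{eq:key} to the main sheet, and use Lemma~\ref{lem:flat}(a) and \eqref{eq:chaos}. This gives
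\begin{equation}\label{eq:balance}
2b^2\fro A^2+\tfrac12\fro B^2|l|^2+|Bl|^2\le|l|^2+o(1).
\end{equation}
By \eqref{eq:hom2} and Lemma~\ref{lem:algebra}(b), $\fro B\ge\kappa$ and $|Bl|\ge\kappa|l|-o(1)$. Moreover $\omega^2L\sim|l|^2$, so $L>0$ and $|\omega|$ stays away from zero. Since $J\to\infty$, the last part of \eqref{eq:hom2} yields
\[
2b^2\fro A^2\ge\frac{2(b\tr A)^2}{m}\sim\frac{\omega^2r^2J^2}{2m}\sim|l|^2\,\frac{r^2J^2}{2mL}.
\]
Dividing \eqref{eq:balance} by $|l|^2/2$, we obtain $r^2J^2/(mL)\le2-3\kappa^2+o(1)$. By \eqref{eq:J2} and \eqref{eq:L},
\begin{equation}\label{eq:ratio}
\frac{r^2J^2}{mL}=\frac{r^4d^2}{m}\cdot\frac{(2-\chi r/d)^2}{(1+\kappa)(1-\chi^2)} .
\end{equation}
Ultimately $\kappa\le1$, so along a subsequence $(\varrho,\chi,\kappa)$ converges in $[0,1]^3$. The limit satisfies \eqref{eq:feas}, by \eqref{eq:J2}, \eqref{eq:L} and $r/d\to\iota$. Along this subsequence we get $\limsup t^4d^2/m\le\Lambda(\iota)$, a contradiction.
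\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Here $\Lambda(\iota)>0$, $d$ is ultimately finite, and $t^6\le t^4d^2=O(m)$. By Lemma~\ref{lem:strict}, we can fix $(\varrho,\chi,\kappa)\in(0,1)^3$ that satisfies \eqref{eq:feas} strictly and whose objective value exceeds $\limsup t^4d^2/m$. Put $s=\varrho\sqrt{1-\chi^2}$ and $L=(1+\kappa)s^2$.

\smallskip\noindent\emph{The matrix $W$.} The last two strict inequalities in \eqref{eq:feas} say that
\[
N=\begin{pmatrix}\varrho\chi&s\\s&1/(1+\kappa)\end{pmatrix}\qquad\text{satisfies}\qquad0\prec N\prec I .
\]
For $r\in[t-1,t+1]$, put
\[
\theta=dr\varrho,\qquad J=2\theta-r^2\varrho\chi,\qquad\delta=\frac{J-r^2-\kappa}{m-2}.
\]
The first strict inequality gives $J-r^2\ge c\,dr$, so ultimately $\delta>0$. Also $m\delta^2=O(t^2d^2/m)\to0$. With $e_1,\dots,e_m$ the canonical basis, define
\[
S=N^{-1}\oplus(1+\delta)I_{m-2},\qquad W=\frac{I-S^{-1}}{2\theta}\succ0,\qquad w=\frac{S^{-1}e_1}{d\varrho}.
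\]
The vector $w$ does not depend on $r$, and $|w|=1/d$.

Tilting with the parameter $\theta$ gives this matrix $S$ and $\mu=rS^{-1/2}e_1$. Thus $\mu^\top S\mu=r^2$, $|\mu|^2=r^2\varrho\chi$ and $r\le b=O(r)$. An orthonormal basis of $n^\perp$ consists of $e=\sqrt{1+\kappa}\,S^{-1/2}e_2$ and $e_3,\dots,e_m$. In this basis,
\[
B=\operatorname{diag}(\kappa,\delta,\dots,\delta),\qquad\mu_\perp=r\sqrt L\,e .
\]
Hence $\tr B=J-r^2$, and \eqref{eq:moments} gives $\E_\theta Z=\alpha/2$. Since $\fro K=O(1)$, the parameter $\theta$ is ultimately balanced and the sequence is flat, for any choice of $r$. By Lemma~\ref{lem:flat}(b) and the intermediate value theorem, we can choose $r\in[t-1,t+1]$ so that $T(W)=\bar\Phi(t)$.

\smallskip\noindent\emph{The direction $V$.} Put $\gamma=r/b$, $a_0=0$ and $a_1=(1+\kappa)\sqrt L\,e/b$. Let $A$ be the multiple of the identity of $n^\perp$ determined by the third equation in \eqref{eq:hom}. Define $l$ and $\beta$ by the first two equations. Then $\gamma Z+P$ is a quadratic form in $\xi$, and
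\[
2b^2\fro A^2=(1+o(1))\frac{r^2J^2}{2m}=O(1),\qquad l=\sqrt L\,e+O(1/r),\qquad\beta=O(1).
\]
On the whole ellipsoid, \eqref{eq:normal} gives
\[
bP-\Xi=b\beta u^2-(\tfrac12\alpha u^2+u\,k\cdot y)\,\ell .
\]
There we have $u=u-F$, which is $O(1/b)$ in every $L^j(\sigma)$ by Lemmas~\ref{lem:surface} and~\ref{lem:flat}. So $\|bP-\Xi\|_\sigma\to0$. By Lemma~\ref{lem:flat}(a), $\|P\|_\sigma=O(1/b)$ and $\int P\,d\sigma=o(1/b)$. Since $ba_1-Bl-l\to0$ and $\fro B\to\kappa$, Lemma~\ref{lem:flat}(c) and \eqref{eq:chaos} give
\[
b\,\En(P)=\frac L2\left(\frac{r^2J^2}{mL}-(2-3\kappa^2)\right)+o(1).
\]
The identity \eqref{eq:ratio} holds here too. By the choice of $(\varrho,\chi,\kappa)$, we conclude that $\limsup b\,\En(P)<0$.

It remains to cancel the first derivative. The polynomial $U=|\zeta|^2/m$ is a quadratic form in $\xi$, and $\|U-1\|\to0$ because $|\mu|^2=o(m)$. Hence $\eps=\int P\,d\sigma\big/\int U\,d\sigma=o(1/b)$. Define $V$ by $\xi^\top V\xi=\gamma Z+P-\eps U$. This polynomial has zero integral against $\sigma$. Replacing $P$ by $P-\eps U$ changes $bP$ and $2\partial P+HP$, which are bounded in $L^2(\sigma)$, by $o(1)$. So ultimately $\En(P-\eps U)<0$. By Lemma~\ref{lem:tilt}(b), $T'(W)[V]=0$ and $T''(W)[V,V]<0$. Lemma~\ref{lem:local}(b) concludes the proof.
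\end{proof}

\section{Selected regimes}\label{sec:examples}

\subsection{The worst linear term}

Let $t^*_m$ be the infimum of the numbers $t'\ge0$ such that $\M(m,d,t)$ is convex for all $d\in(0,\infty]$ and all $t\ge t'$. Put $p^*_m=\Phi(t^*_m)$. The bound of \cite{LAMR} reads $t^*_m\le\sqrt{m+3}$.

\begin{corollary}[The one-sixth law]\label{cor:worst}
Let $\kappa_*=0.4169\ldots$ be the positive root of $6\kappa^3+9\kappa^2=2$, and let $c_*=6\kappa_*^3=0.4350\ldots$ Then, as $m\to\infty$,
\[
t^*_m\sim(c_*m)^{1/6}\qquad\text{and}\qquad\log\frac1{1-p^*_m}\sim\frac12(c_*m)^{1/3}.
\]
\end{corollary}

\begin{proof}
We claim that $\max_\iota\iota^2\Lambda(\iota)=c_*$. Take a feasible point of \eqref{eq:feas} with positive objective, and put $L=(1+\kappa)\varrho^2(1-\chi^2)$. The inequalities $L\le\varrho\chi$ and $L\le\kappa(1-\varrho\chi)$ give $L\le\kappa/(1+\kappa)$. By the first inequality in \eqref{eq:feas}, $\iota^2$ times the objective is at most
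\[
L(2-3\kappa^2)\le\frac{\kappa(2-3\kappa^2)}{1+\kappa}.
\]
The right side is maximal at $\kappa_*$, where it equals $c_*$. All three inequalities \eqref{eq:feas} are equalities for
\[
\kappa=\kappa_*,\qquad\varrho=\chi=\sqrt{\kappa_*/(1+\kappa_*)},\qquad\iota=\iota_*:=2\varrho/(1+\varrho^2).
\]
This proves the claim.

Fix $\eps\in(0,c_*)$. For $t=((c_*-\eps)m)^{1/6}$ and $d=t/\iota_*$, Theorem~\ref{thm:main}(b) shows that $\M(m,d,t)$ is nonconvex for large $m$. Conversely, suppose that $\M(m,d,t)$ is nonconvex along a sequence with $m\to\infty$ and $t^6\ge(c_*+\eps)m$. Then $t\le d$, and we may assume that $t/d\to\iota$. We get $\liminf t^4d^2/m\ge(c_*+\eps)/\iota^2>\Lambda(\iota)$, where the middle term is infinite if $\iota=0$. This contradicts Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{A given linear term}

\begin{corollary}[A simple two-sided criterion]\label{cor:simple}
There is an absolute constant $t_0\ge1$ such that the following holds for all $m$, all $d$ and all $t\ge t_0$.
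\begin{itemize}
\item[\textup{(a)}] If $t^4d^2\ge m$, and in particular if $d\ge\sqrt m$, then $\M(m,d,t)$ is convex.
\item[\textup{(b)}] If $t^4d^2\le m/2$ and $d\ge2t$, then $\M(m,d,t)$ is not convex.
\end{itemize}
\end{corollary}

\begin{proof}
The set is empty when $t>d$. By Theorem~\ref{thm:main}, applied to a subsequence of putative counterexamples with $t\to\infty$, it suffices to show that $\Lambda<1$ on $[0,1]$ and $\Lambda>1/2$ on $[0,1/2]$.

The first bound follows from $(1-\chi^2)/(2-\chi)^2\le1/3$ and $(1+\kappa)(2-3\kappa^2)\le2+2\kappa-3\kappa^2\le7/3$. For the second, take $\kappa=1/4$, $\chi=3\iota/4$ and $\varrho=\iota/(2-\iota\chi)\le16\iota/29$. This point satisfies \eqref{eq:feas}, and $(1-\chi^2)/(2-\iota\chi)^2\ge1/4$. Hence $\Lambda(\iota)\ge145/256$.
\end{proof}

\begin{example}[Distance growing like a power of the dimension]
Let $d=m^a$ with $a>0$ fixed, and let $m$ be large.
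\begin{itemize}
\item If $a\ge1/2$, the set $\M(m,d,t)$ is convex for all $t\ge t_0$.
\item If $a<1/6$, it is nonconvex for all $t\in[t_0,d/2]$.
\item If $1/6<a<1/2$, the transition takes place with $\iota=0$. The maximum in \eqref{eq:Lambda} is then attained at $\varrho=\chi=0$ and $\kappa=(\sqrt3-1)/3$, so that $\Lambda(0)=(5+3\sqrt3)/18$. Put $t_c=\Lambda(0)^{1/4}m^{1/4-a/2}$. For each fixed $\eps\in(0,1)$ and large $m$, the set is nonconvex for $t_0\le t\le(1-\eps)t_c$ and convex for $t\ge(1+\eps)t_c$.\hfill\qedsymbol
\end{itemize}
\end{example}

\section*{Concluding Remarks}

For the centered Gaussian quadratic constraint with a fixed linear term, we have located the transition to convexity at high safety levels, including its constant. In the worst case the dimension enters through $m^{1/6}$ rather than $m^{1/2}$. It does not enter at all when $d\ge\sqrt m$, or when the mean of the quadratic form is prescribed.

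Two questions remain. The first is to find usable numerical values of $t_0$ and $t_1$, which would turn Corollary~\ref{cor:simple}(a) and Theorem~\ref{thm:slice} into certificates at the levels met in applications. The second is to determine the transition for the other elliptical laws considered in \cite{LAMR}, since our estimates rely on Gaussian tilting.

\begin{thebibliography}{99}

\bibitem{AM} H.~Airault and P.~Malliavin, \emph{Int\'egration g\'eom\'etrique sur l'espace de Wiener}, Bull. Sci. Math., 112 (1988), pp.~3--52.

\bibitem{Breitung} K.~Breitung, \emph{Asymptotic approximations for multinormal integrals}, J. Eng. Mech., 110 (1984), pp.~357--366.

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$}, Math. Res. Lett., 8 (2001), pp.~233--248.

\bibitem{GH} F.~Gach and S.~Hochgerner, \emph{On the asymptotic shape of quantile surfaces}, arXiv:2609.31345, 2026.

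\bibitem{GHS} P.~Glasserman, P.~Heidelberger, and P.~Shahabuddin, \emph{Variance reduction techniques for estimating value-at-risk}, Management Sci., 46 (2000), pp.~1349--1364.

\bibitem{GLS} C.~Gouri\'eroux, J.-P.~Laurent, and O.~Scaillet, \emph{Sensitivity analysis of values at risk}, J. Empirical Finance, 7 (2000), pp.~225--245.

\bibitem{Henrion} R.~Henrion, \emph{Structural properties of linear probabilistic constraints}, Optimization, 56 (2007), pp.~425--440.

\bibitem{HS} R.~Henrion and C.~Strugarek, \emph{Convexity of chance constraints with independent random variables}, Comput. Optim. Appl., 41 (2008), pp.~263--276.

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kataoka} S.~Kataoka, \emph{A stochastic programming model}, Econometrica, 31 (1963), pp.~181--196.

\bibitem{LAMR} Y.~Laguel, W.~van Ackooij, J.~Malick, and G.~Matiussi Ramalho, \emph{On the convexity of level-sets of probability functions}, J. Convex Anal., 29 (2022), pp.~411--442; arXiv:2102.04052.

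\bibitem{LBV} M.~Lubin, D.~Bienstock, and J.~P.~Vielma, \emph{Two-sided linear chance constraints and extensions}, arXiv:1507.01995, 2015.

\bibitem{Prekopa} A.~Pr\'ekopa, \emph{Stochastic Programming}, Kluwer, Dordrecht, 1995.

\bibitem{vAM} W.~van Ackooij and J.~Malick, \emph{Eventual convexity of probability constraints with elliptical distributions}, Math. Program., 175 (2019), pp.~1--27.

\bibitem{ZL1} H.~Zhang and A.~Lisser, \emph{Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables}, arXiv:2503.24153, 2025.

\bibitem{ZL2} H.~Zhang and A.~Lisser, \emph{Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables}, arXiv:2609.15403, 2026.

\end{thebibliography}

\end{document}
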